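# A Short Energy Proof of the PID Gain Regions for Uncertain Second-Order MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiang and Zhao gave a sufficient region and a necessary region of PID gains for global regulation of $\ddot p=f(p,\dot p)+bu$ in $\mathbb R^n$. Here $b$ is an unknown scalar with a known positive lower bound, $f(\cdot,0)$ is conservative, the position Jacobian of $f$ is bounded above, and the velocity Jacobian is bounded in norm. This paper gives a short proof of their theorem in full. One substitution turns the closed loop into a forced harmonic oscillator. Its energy balance supplies a Lyapunov function that is visibly positive, and one completed square shows that this function is nonincreasing. The same balance reproves their exact criterion for Hessian damping. When $n\ge2$ and the velocity bound is positive, it also determines the exact gain region for the whole class.

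## 1. Introduction

Proportional-integral-derivative (PID) control runs most industrial feedback loops, and its gains are usually tuned from linear models or experiments (Åström and Hägglund, 2006). For a nonlinear uncertain plant, one would like explicit inequalities on the gains that guarantee regulation from every initial state.

Zhao and Guo (2017) found such inequalities for second-order systems. Zhang and Guo (2019) relaxed them and also studied higher-dimensional systems. Xiang and Zhao (2025) considered multi-input multi-output (MIMO) plants with an unknown input gain, and obtained the sufficient and necessary regions studied here. Their proof factors the nonlinearity into state-dependent matrices and builds a Lyapunov function from extreme eigenvalues of those matrices. It then checks determinants, estimates a block matrix, and differentiates the gain condition with respect to the input gain.

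Later work has concentrated on sharper regions. Yao (2026) enlarged the scalar sufficient region by optimizing a cross term. Zhao, Zhu and Guo (2026) showed that the Routh–Hurwitz region is exact for scalar plants, using a Hamilton–Jacobi equation, and for MIMO plants whose two Jacobians are symmetric, using a variational construction. Zhao (2026) found exact regions for non-affine MIMO plants with both Jacobians bounded in norm. These results do not contain the theorem of Xiang and Zhao, which allows a nonsymmetric velocity Jacobian together with a position Jacobian that is unbounded below.

The purpose of this paper is to prove that theorem by a single energy balance. The variable $w=e+\mu\int e+\text{const}$, where $e$ is the tracking error, obeys an oscillator equation, and multiplying this equation by $\dot w$ gives the Lyapunov function together with its derivative. The matrix factorization, eigenvalue extrema, determinants, block estimate and differentiation in the input gain are all unnecessary. Two further results follow from the same balance, and neither is used in the main proof.

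Section 2 formulates the problem, Section 3 states the results, Section 4 proves them, and Section 5 concludes. Appendix A records three textbook facts.

## 2. Problem Formulation

### 2.1 Notation

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. For a square matrix, $M^{\rm sym}=(M+M^\top)/2$. Symmetric matrices are ordered by $\preceq$. The gradient and Hessian of $S$ are $\nabla S$ and $\nabla^2S$.

### 2.2 The control system

For a constant setpoint $y^*\in\mathbb R^n$, consider

$$
\begin{aligned}
&\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+bu,\\
&u=k_pe+k_i\int_0^te(s)\,ds+k_d\dot e,\qquad e=y^*-x_1 .
\end{aligned}\tag{1}
$$

The states $x_1,x_2$ lie in $\mathbb R^n$ and the gains are real scalars. The unknown constant $b$ satisfies $b\ge\underline b>0$.

We say that the gains *regulate* a class of functions if, for every $f$ in the class, every $b\ge\underline b$, every $y^*$ and every initial state, the solution of (1) exists for all $t\ge0$ and satisfies $x_1(t)\to y^*$ and $x_2(t)\to0$.

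## 3. The Main Results

Fix $L_1,L_2\ge0$. The class $\mathcal F_{L_1,L_2}$ consists of all $f\in C^1(\mathbb R^n\times\mathbb R^n,\mathbb R^n)$ such that, everywhere,

$$
\Big(\frac{\partial f}{\partial x_1}\Big)^{\rm sym}\preceq L_1I,\qquad
\Big\|\frac{\partial f}{\partial x_2}\Big\|\le L_2,\qquad
\frac{\partial f}{\partial x_1}(x_1,0)\ \text{is symmetric}.\tag{2}
$$

With $\bar k=2L_2\sqrt{k_i(k_d+L_2)}$, the two regions of Xiang and Zhao (2025) are

$$
\begin{aligned}
\Omega^{(1)}_{\rm pid}&=\{(k_p,k_i,k_d):k_p>L_1,\ k_d>L_2,\ k_i>0,\ (k_p-L_1)(k_d-L_2)>k_i+\bar k\},\\
\Omega^{(2)}_{\rm pid}&=\{(k_p,k_i,k_d):k_p>L_1,\ k_d>L_2,\ k_i>0,\ (k_p-L_1)(k_d-L_2)>k_i\}.
\end{aligned}
$$

**Theorem 1.** *Consider system (1) with $n\ge1$.*

*(i) If $\underline b(k_p,k_i,k_d)\in\Omega^{(1)}_{\rm pid}$, then the gains regulate $\mathcal F_{L_1,L_2}$. This remains true when $\bar k$ is reduced to $L_2\sqrt{k_i(k_d-L_2)}$.*

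*(ii) If the gains regulate $\mathcal F_{L_1,L_2}$, then $\underline b(k_p,k_i,k_d)\in\Omega^{(2)}_{\rm pid}$.*

**Remark 1.** Apart from the second sentence of (i), this is Theorem 1 of Xiang and Zhao (2025). The reduced margin is that of Zhang and Guo (2019), as quoted in Yao (2026, eq. (25)), and is not claimed as new.

The sign of $L_1$ is used only to ensure $k_p\ge0$, so the proof also covers $L_1<0$ with $k_p\ge0$. A negative $k_p$ cannot regulate the class, because the linear plant in the proof of (ii) is then unstable for large $b$.

**Remark 2.** When expanded, the function $V$ below belongs to the quadratic-plus-potential family used by Zhao and Guo (2017), Xiang and Zhao (2025) and Yao (2026). For third-order equations, such functions go back to Barbashin (1952). The multiplier $\dot e+\mu e$ is of Popov type (Khalil, 2002, Section 7.1). Zhao, Zhu and Guo (2026) factor the integral gain in the same way to reach a different normal form, and part (ii) is the standard linear test in essentially their formulation. The simplification offered here is the oscillator equation (4), which makes both the positivity and the derivative of $V$ immediate.

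Next, let $\mathcal G_{L_1,L_2}$ consist of the $C^2$ functions in $\mathcal F_{L_1,L_2}$ with Hessian damping, meaning that

$$f(x_1,x_2)=f(x_1,0)+\nabla^2S(x_1)\,x_2$$

for some scalar function $S$. The following is Proposition 1 of Xiang and Zhao (2025).

**Proposition 1.** *The gains regulate $\mathcal G_{L_1,L_2}$ if and only if $\underline b(k_p,k_i,k_d)\in\Omega^{(2)}_{\rm pid}$.*

Finally, let $\Omega^{(3)}_{\rm pid}$ consist of the triples with $k_i>0$ for which some $\mu,\sigma>0$ satisfy

$$
k_p-\frac{k_i}{\mu}>L_1+\mu\sigma,\qquad k_d\ge\mu+\sigma+\frac{L_2^2}{4\sigma}.
$$

**Proposition 2.** *Let $n\ge2$ and $L_2>0$. The gains regulate $\mathcal F_{L_1,L_2}$ if and only if $\underline b(k_p,k_i,k_d)\in\Omega^{(3)}_{\rm pid}$.*

**Remark 3.** Taking the smallest admissible $\sigma$ gives the condition that Yao (2026) proved sufficient for $n=1$ and $b=1$. Its exactness for $n\ge2$ appears to be new. Zhao (2026) likewise matches a Lyapunov certificate against linear plants, for a different class.

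## 4. Proofs of the Main Results

Throughout, write

$$(k_1,k_0,k_2)=b(k_p,k_i,k_d),\qquad a=k_1-L_1,\qquad m=k_2-L_2 .$$

**Proof of Theorem 1.** (i) It suffices to treat the reduced margin. Put $\rho=\sqrt{k_0/m}$. At $b=\underline b$, dividing the gain inequality by $m$ gives

$$a>\rho^2+L_2\rho.\tag{3}$$

As $b$ grows, $a$ and $m$ do not decrease, and $\rho^2=k_i/(k_d-L_2/b)$ does not increase. Hence (3) holds for every $b\ge\underline b$.

*The oscillator.* Factor $k_0=\mu r$ with $0<r<a$, and set

$$\kappa=k_2-\mu,\qquad w=e+\mu\int_0^te(s)\,ds+\frac{f(y^*,0)}{r}.$$

Since $\ddot e=-f(x_1,x_2)-bu$, system (1) becomes

$$\ddot w+rw=-G(e)-\kappa\dot e+d,\qquad \dot w=\dot e+\mu e,\tag{4}$$

where

$$G(e)=(k_1-r)e+f(y^*-e,0)-f(y^*,0),\qquad d=f(x_1,0)-f(x_1,x_2).$$

By (2), $|d|\le L_2|\dot e|$, and the Jacobian of $G$ is symmetric and $\succeq(a-r)I$. Since $G(0)=0$, Lemma A1 gives a potential $P$ with $\nabla P=G$, $P(0)=0$, and

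$$e^\top G(e)\ge(a-r)|e|^2,\qquad P(e)\ge\tfrac12(a-r)|e|^2.\tag{5}$$

*The energy balance.* Multiply the first equation of (4) by $\dot w=\dot e+\mu e$. The terms $\dot e^\top G(e)$ and $\mu\kappa\,e^\top\dot e$ are time derivatives. Moving them to the left, we find that

$$V=\tfrac12|\dot w|^2+\tfrac r2|w|^2+P(e)+\tfrac{\mu\kappa}{2}|e|^2$$

satisfies

$$\dot V=-\mu\,e^\top G(e)-\kappa|\dot e|^2+(\dot e+\mu e)^\top d.\tag{6}$$

Now choose $r=\rho^2+L_2\rho/2$, which is less than $a$ by (3). Then $m/\mu=r/\rho^2$, so

$$\kappa-L_2=m-\mu=\frac{\mu L_2}{2\rho}\ge0.$$

By (5) and (6),

$$
\begin{aligned}
\dot V/\mu&\le-(a-r)|e|^2+L_2|e||\dot e|-\frac{L_2}{2\rho}|\dot e|^2\\
&=-(a-\rho^2-L_2\rho)|e|^2-\frac{L_2}{2\rho}\big(\rho|e|-|\dot e|\big)^2 .
\end{aligned}
$$

Thus $\dot V\le-\gamma|e|^2$ for some $\gamma>0$, by (3).

*Convergence.* Equations (4) form an autonomous $C^1$ system in $(w,\dot w,e)$, with an equilibrium at the origin. By (5) and $\kappa\ge0$, the function $V$ is positive definite and radially unbounded. Along a solution with $e\equiv0$, (4) gives $\dot w\equiv0$ and then $w\equiv0$. By LaSalle's theorem (Lemma A2), every solution is global and tends to the origin. In particular, $x_1=y^*-e\to y^*$ and $x_2=\mu e-\dot w\to0$.

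(ii) Take $b=\underline b$, $y^*=0$ and $f=L_1x_1+L_2x_2+c$ with $c\in\mathbb R^n$. This $f$ lies in $\mathcal F_{L_1,L_2}$. Differentiating (1) gives

$$\dddot x_1+m\ddot x_1+a\dot x_1+k_0x_1=0,\qquad \ddot x_1(0)=c-ax_1(0)-mx_2(0).$$

Because $x_1(0)$, $x_2(0)$ and $c$ are arbitrary, every solution of this third-order equation is a closed-loop trajectory, and so tends to zero. The Routh–Hurwitz criterion (Lemma A3) gives $a,m,k_0>0$ and $am>k_0$, as required. ∎

**Proof of Proposition 1.** The plants used in (ii) belong to $\mathcal G_{L_1,L_2}$, which proves necessity.

For sufficiency, the inequality $a>\rho^2$ holds at $b=\underline b$, and persists for larger $b$ as (3) did. Take $r=\rho^2$, so that $\mu=m$ and $\kappa=L_2$. Here $d=\nabla^2S(y^*-e)\dot e$, so $e^\top d$ is the time derivative of

$$Q=S(y^*)-S(y^*-e)-\nabla S(y^*-e)^\top e.$$

Taylor's formula gives $Q\le L_2|e|^2/2$, so $V-\mu Q$ is positive definite and radially unbounded by (5). By (6), its derivative is at most $-\mu(a-r)|e|^2$. Convergence follows as in Theorem 1. ∎

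**Proof of Proposition 2.** Write $\tau=L_2^2/(4\sigma)$.

*Sufficiency.* The two inequalities defining $\Omega^{(3)}_{\rm pid}$ have positive right sides and left sides linear in the gains. They therefore hold for all $b\ge\underline b$ with the same $\mu$ and $\sigma$. With $r=k_0/\mu$, they read $a-r>\mu\sigma$ and $\kappa\ge\sigma+\tau$. Young's inequality gives

$$
\dot w^\top d\le\sigma|\dot w|^2+\tau|\dot e|^2
\le\kappa|\dot e|^2+\mu^2\sigma|e|^2+\frac{d}{dt}\big(\mu\sigma|e|^2\big).
$$

By (5) and (6), the derivative of $V-\mu\sigma|e|^2$ is at most $-\mu(a-r-\mu\sigma)|e|^2$. This function is positive definite and radially unbounded, because $a-r+\mu\kappa>2\mu\sigma$. Convergence follows as before.

*Necessity.* Take $b=\underline b$. Theorem 1(ii) gives $k_0>0$ and $k_2>L_2$. For $0<\sigma<L_2/2$ we have $\tau>\sigma$, and we set

$$\mu=k_2-\sigma-\tau,\qquad \nu=\mu\sqrt{\sigma/(\tau-\sigma)}.$$

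As $\sigma$ increases, $\mu$ increases from $-\infty$ to $m>0$. On the subinterval where $\mu>0$, the continuous function $\mu\nu^2+\sigma\mu^2$ has endpoint limits $0$ and $+\infty$. Choose $\sigma$ there so that

$$k_0=\mu\nu^2+\sigma\mu^2=(k_2-2\sigma)\nu^2,$$

and put

$$a_*=\frac{k_0}{\mu}+\mu\sigma=\nu^2+2\mu\sigma,\qquad \beta=2\sigma\Big(1-\mathrm i\frac{\mu}{\nu}\Big).$$

Then $|\beta|^2=4\sigma\tau=L_2^2$.

Suppose that $(k_1,k_0,k_2)\notin\Omega^{(3)}_{\rm pid}$. Our pair $(\mu,\sigma)$ satisfies the second defining inequality, so it violates the first, and $a\le a_*$. Identify the first two coordinates with $\mathbb C$. Let $B$ act as multiplication by $\beta$ on this plane and as zero on its orthogonal complement. Then

$$f=(k_1-a_*)x_1+Bx_2+c$$

belongs to $\mathcal F_{L_1,L_2}$. As in (ii), every solution of

$$\dddot x_1+(k_2I-B)\ddot x_1+a_*\dot x_1+k_0x_1=0$$

is a closed-loop trajectory for $y^*=0$ and a suitable $c$. The function $x_1(t)=\exp(\mathrm i\nu t)$ is such a solution, since

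$$
-\mathrm i\nu^3-(k_2-\beta)\nu^2+\mathrm ia_*\nu+k_0
=\big[k_0-(k_2-2\sigma)\nu^2\big]+\mathrm i\nu\big[a_*-\nu^2-2\mu\sigma\big]=0 .
$$

It does not tend to zero, which contradicts regulation. ∎

## 5. Conclusion

Under the bounds and the symmetry condition (2), the sufficient PID region of Xiang and Zhao follows from the energy balance of a forced oscillator, and their necessary region follows from one family of linear plants. Treating the last term of the balance in two other ways gives the exact region for Hessian damping and, when $n\ge2$ and $L_2>0$, the exact region for the full class. The argument relies on scalar gains and a conservative static force. It would be of interest to know how far it extends to matrix gains.

## Appendix A. Technical Lemmas

**Lemma A1.** *Let $G\in C^1(\mathbb R^n,\mathbb R^n)$ satisfy $G(0)=0$ and have a symmetric Jacobian $DG\succeq\delta I$ everywhere. Put $P(e)=\int_0^1e^\top G(se)\,ds$. Then $\nabla P=G$, $e^\top G(e)\ge\delta|e|^2$ and $P(e)\ge\delta|e|^2/2$.*

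*Proof.* By symmetry,

$$\nabla P(e)=\int_0^1\big[G(se)+s\,DG(se)e\big]ds=\int_0^1\frac{d}{ds}\big[sG(se)\big]ds=G(e).$$

Also $e^\top G(se)=\int_0^se^\top DG(\theta e)e\,d\theta\ge\delta s|e|^2$ for $s\ge0$, which gives both bounds. ∎

**Lemma A2** (Barbashin–Krasovskii–LaSalle; Khalil, 2002, Corollary 4.2). *Let $\dot\xi=F(\xi)$ be locally Lipschitz on $\mathbb R^N$, with $F(0)=0$. Let $V$ be $C^1$, positive definite and radially unbounded, with $\dot V\le0$. If only the zero solution stays in $\{\dot V=0\}$, then all solutions exist for $t\ge0$ and the origin is globally asymptotically stable.*

**Lemma A3** (Routh–Hurwitz; Gantmacher, 1959, Chapter XV). *For real $a,m,k_0$, all solutions of $\dddot q+m\ddot q+a\dot q+k_0q=0$ tend to zero if and only if $a,m,k_0>0$ and $am>k_0$.*

## References

Åström, K.J. and Hägglund, T. (2006). *Advanced PID Control*. ISA.

Barbashin, E.A. (1952). On the stability of the solution of a nonlinear equation of third order (in Russian). *Prikl. Mat. Mekh.*, 16, 629–632.

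Gantmacher, F.R. (1959). *The Theory of Matrices*, Vol. 2. Chelsea.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Xiang, T. and Zhao, C. (2025). Necessary and sufficient PID gain regions for global stabilization of uncertain second-order MIMO nonlinear systems. arXiv:2512.02452.

Yao, S. (2026). A less conservative sufficient condition for PID stabilization of scalar second-order nonlinear uncertain systems. arXiv:2606.03213.

Zhang, J. and Guo, L. (2019). Theory and design of PID controller for nonlinear uncertain systems. *IEEE Control Systems Letters*, 3(3), 643–648.

Zhao, C. (2026). Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130.

Zhao, C. and Guo, L. (2017). PID controller design for second order nonlinear uncertain systems. *Science China Information Sciences*, 60(2), 022201.

Zhao, C., Zhu, J. and Guo, L. (2026). Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703.
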